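# Convex Primal-Dual Formulations for Estimating a Diffusion Coefficient: Global Least Squares in the Plane up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a scalar diffusion coefficient, known only to be measurable and to lie between two positive bounds, from an $L^2$ observation of one state. A local form of the primal-dual energy identity leads to a convex problem in which the data are not differentiated. Suppose that the domain is planar and Lipschitz and that the source is nondegenerate, for instance bounded between two positive constants. Then the convex problem bounds the least squares minimum from below. Its near-minimizers yield a coefficient whose misfit is at most a constant times the global minimum, plus an arbitrarily small tolerance. This coefficient satisfies bounds enlarged by an arbitrarily small prescribed amount. No restriction is placed on the contrast or the noise, and no initial guess is needed. In higher dimensions the result holds relative to the coefficients whose power density is doubling. A mixed finite element version is given for the cube.

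**Key-words:** parameter estimation, Fenchel duality, convex relaxation, splitting algorithms, homogenization

## 1 Introduction

This paper is concerned with the global solution of a parameter estimation problem by convex optimization. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and for $0<\nu<\mu$ let
$$\mathcal C(\nu,\mu)=\{a\in L^\infty(\Omega):\nu\le a\le\mu\}.$$
The state $u=u(a)\in H_0^1(\Omega)$ and the flux $q=q(a)$ are defined by
$$q=a\nabla u,\qquad -\operatorname{div}q=f. \tag{1.1}$$
Given an observation $z$ of the state, one seeks an admissible coefficient that reproduces it.

We begin by recalling the two classical formulations. The *least squares* problem is
$$\text{minimize }\|u(a)-z\|_{L^2(\Omega)}\quad\text{over }a\in\mathcal C(\nu,\mu). \tag{1.2}$$
It makes sense for noisy data, but it is not convex. Error estimates such as those of [13] concern global minimizers of a regularized version. The unimodality theory of [7] requires an $H^1$ observation and restrictions on the admissible set.

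The *equation error* approach substitutes $z$ for $u$ and minimizes, for instance,
$$\int_\Omega a^{-1}|q-a\nabla z|^2\quad\text{over }(a,q)\text{ with }-\operatorname{div}q=f; \tag{1.3}$$
see [15, 16, 17] for functionals of this kind. This problem is convex, but it involves $\nabla z$. If $z$ is at $L^2$ distance $\delta$ from a state in $H^{1+s}$, smoothing at length $\ell$ gives an error bound of order $\ell^s+\delta/\ell$. For measurable coefficients no $s>0$ is available.

Chavent, Kunisch and Roberts [8] combined the two approaches by penalizing with the Fenchel duality gap:
$$J_\varepsilon(a,u,q)=\frac12\|u-z\|^2+\frac1\varepsilon\int_\Omega\Big(\frac a2|\nabla u|^2+\frac1{2a}|q|^2-fu\Big),\qquad-\operatorname{div}q=f. \tag{1.4}$$
Our flux has the opposite sign to theirs. With a compact regularization and attainable $H^1$ data, they proved local convergence of splitting algorithms. Their computations use noisy $L^2$ data and include a discontinuous coefficient. This raises the question whether, in that setting, one formulation can have both the convexity of (1.3) and the accuracy of a global solution of (1.2).

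We show that in the plane the answer is yes, up to constants. The functional (1.4) rests on the identity $\int q\cdot\nabla u=\int fu$. We use its local form
$$q\cdot\nabla u=fu+\operatorname{div}(uq). \tag{1.5}$$
In the remaining product the state is not differentiated, so it can be compared with $z$. This gives a convex problem $(\mathcal R)$. Let $d=2$, let $f$ satisfy the nondegeneracy condition (F) of §2, and fix any $0<\nu'<\nu$ and $\mu'>\mu$. From a solution of $(\mathcal R)$ with tolerance $\eta>0$ we obtain $\hat a\in\mathcal C(\nu',\mu')$ such that
$$\|u(\hat a)-z\|_{L^2}\le C\Big(\inf_{a\in\mathcal C(\nu,\mu)}\|u(a)-z\|_{L^2}+\eta\Big),$$
with $C$ independent of $z$ and $\eta$. This is a statement about the fit to the data. Estimates of the coefficient itself need further a priori information, as in [6].

Several other global approaches should be mentioned. Harrach gives a semidefinite reformulation of the Calderón problem with finitely many unknowns [11] and a global solver for discretized problems with exact data [12]. The radial case is examined in [1]. Carleman convexification [14] requires smooth coefficients. Convex lower bounds for optimization over coefficients have been derived from McCormick envelopes [19] and, closest in spirit to ours, from local conservation laws [18]. We know of no earlier relaxation of (1.2) with a constant-factor guarantee.

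The formulation and the main theorem are given in §2. In §3 we show that one of the constraints is automatic in the plane. An initial coefficient is constructed in §4 and corrected by a splitting algorithm in §5. A mixed finite element version is described in §6.

## 2 Convex formulation based on local duality

We assume $\Omega\subset T_0=(0,1)^d$, and we extend functions by zero unless stated otherwise. The norm of $L^2(\Omega)$ is $\|\cdot\|$. We write
$$g(A)=\int_Ag,\qquad\|g\|_{p,A}=\Big(\frac1{|A|}\int_A|g|^p\Big)^{1/p},\qquad\|g\|_A=\|g\|_{2,A}.$$
Dyadic cubes are open dyadic subcubes of $T_0$. The side of $T$ is $\ell_T$, and $\lambda T$ is its concentric dilate. Since $\Omega$ is Lipschitz, $B_r(x)\cap\Omega$ contains a ball of radius $cr$ whenever $x\in\overline\Omega$ and $r\le\sqrt d$. The same holds for $B_r(x)\setminus\Omega$ when $x\in\partial\Omega$.

We suppose that $f\in L^\infty(\Omega)$, that $f\ne0$, and that for some $L\ge1$
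$$r\|f\|_{L^\infty(B_{2r}(x))}\le L\|q\|_{B_r(x)} \tag{F}$$
for all $x\in\Omega$, all $0<r\le\operatorname{diam}\Omega$ and all $q\in L^2(\Omega)^d$ with $-\operatorname{div}q=f$ in $\Omega$. This is a condition on $f$ alone. Taking for $q$ a primitive of $-f$ in one variable gives
$$\|f\|_{L^\infty(B_{2r}(x))}\le L\|f\|_{L^\infty(B_r(x))}\qquad(x\in\Omega,\ r>0). \tag{2.1}$$
Consequently, for every such $q$ and every dyadic cube $T$ meeting $\Omega$,
$$\ell_T\|f\|_{L^\infty(3T)}\le C\|q\|_{2T}. \tag{2.2}$$

**Example 2.1 :** Condition (F) holds if $0<f_0\le f\le f_1$. It suffices to test the equation with a bump function on a ball of radius $cr$ in $B_r(x)\cap\Omega$.

**Example 2.2 :** Condition (F) holds if $f$ is $C^{k+1}$ near $\overline\Omega$ and, at each point of $\overline\Omega$, some derivative of order at most $k$ is nonzero. Indeed, the Taylor polynomial of degree $k$ at $x$ has supremum at least $cr^k$ on $B_{2r}(x)$, and the remainder is $O(r^{k+1})$. Equivalence of norms on polynomials gives (F) for $r\le r_1$, with $r_1$ small. It also gives $\|q\|_{B_{r_1}(x)}\ge c$, which covers larger $r$. In particular, every nonzero source that is analytic near $\overline\Omega$ is allowed, including the one used in [8].

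Equation (1.1) says that the sum of the primal and dual energy densities in (1.4) does not exceed $q\cdot\nabla u$. We replace this sum by a convex function which does not involve $a$. Write $(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$ uniquely as $\xi=\xi_1+\xi_2$, $\zeta=\nu\xi_1+\mu\xi_2$, and define the norm
$$N(\xi,\zeta)=N_{\nu,\mu}(\xi,\zeta)=\sqrt\nu\,|\xi_1|+\sqrt\mu\,|\xi_2|.$$
A *$(\nu,\mu)$-laminate* is a matrix $\overline a(I-n\otimes n)+\underline a\,n\otimes n$, where $|n|=1$ and
$$\overline a=\theta\nu+(1-\theta)\mu,\qquad \underline a^{-1}=\theta\nu^{-1}+(1-\theta)\mu^{-1},\qquad 0\le\theta\le1.$$
The following lemma is a form of Tartar's description of the relaxed constitutive relation [20].

**Lemma 2.1**

*i) If $\nu\le a\le\mu$, then $N(\xi,a\xi)^2\le a|\xi|^2$.*

*ii) One has $N(\xi,\zeta)^2\le\xi\cdot\zeta$ if and only if $\zeta=A\xi$ for a $(\nu,\mu)$-laminate $A$. This laminate can be chosen measurably in $(\xi,\zeta)$.*

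*iii) If $0<\nu'<\nu$ and $\mu'>\mu$, then $N_{\nu',\mu'}\le\kappa N_{\nu,\mu}$ for some $\kappa<1$.*

**Proof :** We have $N(\xi,a\xi)=l(a)|\xi|$ for $a\in[\nu,\mu]$, where $l$ is the affine interpolant of the square root at $\nu$ and $\mu$. Concavity gives i). Strict concavity gives iii), since
$$N_{\nu',\mu'}(\xi,\zeta)\le N_{\nu',\mu'}(\xi_1,\nu\xi_1)+N_{\nu',\mu'}(\xi_2,\mu\xi_2).$$

For fixed $\theta$, the equality $\zeta=A\xi$ holds for some $n$ exactly when $(\zeta-\overline a\xi)\cdot(\zeta-\underline a\xi)=0$. One takes $n$ parallel to $\zeta-\overline a\xi$, or orthogonal to $\xi$ if that vector vanishes. The scalar product is a positive multiple of
$$\mu\theta^2|\xi_2|^2-(\nu+\mu)\theta(1-\theta)\,\xi_1\cdot\xi_2+\nu(1-\theta)^2|\xi_1|^2 .$$
This polynomial has a zero in $[0,1]$ if and only if $2\sqrt{\nu\mu}\,|\xi_1||\xi_2|\le(\nu+\mu)\xi_1\cdot\xi_2$, which is the inequality $N^2\le\xi\cdot\zeta$. Taking the smallest zero gives a measurable choice. ∎

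We also use the following theorem of Murat and Tartar; see [3, Chapters 1 and 2].

**(H)** *For every measurable field $A$ of $(\nu,\mu)$-laminates there are scalar coefficients $a_k$ with values in $\{\nu,\mu\}$ such that $u(a_k)\rightharpoonup u(A)$ in $H_0^1$ and $q(a_k)\rightharpoonup q(A)$ in $L^2$.*

We now introduce three further unknowns: the power density $P$, the energy flux $S$ and the squared residual $E$. The convex formulation is
$$\text{minimize }\int_\Omega E\quad\text{over }(u,q,P,S,E)\in H_0^1\times(L^2)^d\times L^1\times(L^1)^d\times L^1 \tag{$\mathcal R$}$$
subject to
$$-\operatorname{div}q=f,\qquad P=fu+\operatorname{div}S\qquad\text{in }\mathcal D'(\Omega), \tag{2.3}$$
$$N(\nabla u,q)^2\le P,\qquad(u-z)^2\le E,\qquad|S-zq|^2\le\mu EP\qquad\text{a.e.}, \tag{2.4}$$
$$P(B_{2r}(x))\le D\,P(B_r(x))\qquad(x\in\Omega,\ r>0). \tag{2.5}$$
Here $D\ge1$ is a parameter. Constraints (2.3) and (2.5) are linear. Those in (2.4) are pointwise second-order cone constraints, and they are the only place where $z$ occurs.

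Let $\rho(z)^2$ be the infimum in $(\mathcal R)$. Let $\mathcal C_D$ be the set of $a\in\mathcal C(\nu,\mu)$ for which $a|\nabla u(a)|^2$ satisfies the doubling condition (2.5).

**Theorem 2.1** *Let $f$ satisfy (F), let $0<\nu'<\nu<\mu<\mu'$ and let $z\in L^2(\Omega)$.*

*i) For every $a\in\mathcal C_D$, the pair $(u(a),q(a))$ is part of a feasible point of $(\mathcal R)$ of cost $\|u(a)-z\|^2$.*

*ii) Let $\delta>0$. For every feasible point of cost at most $\delta^2$ there is $\hat a\in\mathcal C(\nu',\mu')$ with*
$$\|u(\hat a)-z\|+\|q(\hat a)-q\|_{H^{-1}}\le C\delta .$$
*The constant depends only on $\Omega,\nu,\mu,\nu',\mu',L$ and $D$.*

*iii) If $d=2$, there is $D_0=D_0(\Omega,\nu,\mu,L)$ such that $\mathcal C_{D_0}=\mathcal C(\nu,\mu)$.*

For i), take $P=a|\nabla u|^2$, $S=uq$ and $E=(u-z)^2$, and use (1.5), Lemma 2.1 i) and $|q|^2\le\mu P$. Part iii) is proved in §3, and part ii) in §§4 and 5. The construction there produces a field of laminates, and (H) then supplies the scalar coefficient.

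**Corollary 2.1** *Under the hypotheses of Theorem 2.1, let $d=2$ and $D=D_0$. Then*
$$C^{-1}\inf_{a\in\mathcal C(\nu',\mu')}\|u(a)-z\|\le\rho(z)\le\inf_{a\in\mathcal C(\nu,\mu)}\|u(a)-z\|.$$
*For $\eta>0$, every feasible point of cost at most $\rho(z)^2+\eta^2$ yields $\hat a\in\mathcal C(\nu',\mu')$ with $\|u(\hat a)-z\|\le C(\rho(z)+\eta)$.*

**Remark 2.1** The theorem also describes the whole family of models that fit the data. In the plane, the fluxes of the feasible points of cost at most $\delta^2$ form a convex set. This set contains the flux of every $a\in\mathcal C(\nu,\mu)$ with misfit at most $\delta$. Conversely, each of its elements is within $C\delta$ in $H^{-1}$ of the flux of some $\hat a\in\mathcal C(\nu',\mu')$ with misfit at most $C\delta$.

**Remark 2.2** The integral in (1.4) is at least $\frac12\int a|\nabla(u-u(a))|^2$. Hence $\|u(a)-z\|^2\le C(1+\varepsilon)J_\varepsilon(a,u,q)$. For $\varepsilon\le1$, the triple $(\hat a,u(\hat a),q(\hat a))$ therefore also minimizes (1.4) globally up to a constant factor, in the sense of Corollary 2.1.

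## 3 The doubling constraint in the plane

Quasiconformal coordinates are a classical tool for planar equations with measurable coefficients; see [2] for their use in quantitative unique continuation. We need the following facts from [5, Chapters 3–5].

- If $|b|\le\kappa<1$, there is a homeomorphism $\chi\in H^1_{loc}$ of the plane with $\bar\partial\chi=b\,\partial\chi$ and $\chi(0)=0$.
- The maps $\chi$ and $\chi^{-1}$ are quasisymmetric, with modulus depending only on $\kappa$.
- Composition with either map preserves $H^1_{loc}$, obeys the chain rule and changes Dirichlet integrals by a bounded factor.
- The Beurling transform $\mathcal S$ is an isometry of $L^2$, and $\bar\partial\mathcal Sg=\partial g$.

**Proposition 3.1** *Let $d=2$ and let $f$ satisfy (F). For every $a\in\mathcal C(\nu,\mu)$, the function $a|\nabla u(a)|^2$ satisfies (2.5) with a constant depending only on $\Omega,\nu,\mu,L$.*

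**Proof :** Put $u=u(a)$ and take the given point of $\Omega$ as origin. Set $\Phi(r)=r^2\|f\|_{L^\infty(B_r)}$. Let $r_0$ be small, depending only on $\Omega$. By (2.1), (F) and the energy estimate,
$$0<\Phi(2r)\le4L\Phi(r),\qquad\Phi(r)\le C\|\nabla u\|_{L^2(B_r)}\ \ (r\le r_0),\qquad\|\nabla u\|\le C\Phi(r_0). \tag{3.1}$$

If $B_{r_0}$ meets $\partial\Omega$, the boundary nearby is, after a rotation, a Lipschitz graph $x_2=\gamma(x_1)$. In this case extend $u$ and $f$ oddly under $(x_1,x_2)\mapsto(x_1,2\gamma(x_1)-x_2)$. This reflection is bi-Lipschitz, preserves area, and maps $B_r\setminus\Omega$ into $B_{Cr}\cap\overline\Omega$. In either case we obtain
$$-\operatorname{div}(A\nabla\tilde u)=\tilde f\quad\text{in }B_{r_0},$$
with $A$ symmetric and uniformly elliptic.

The field $k(x)=(-\int_0^{x_1}\tilde f(s,x_2)\,ds,\,0)$ satisfies $-\operatorname{div}k=\tilde f$ and $\|k\|_{L^2(B_r)}\le C\Phi(r)$. Write $A\nabla\tilde u-k=(\partial_2\psi,-\partial_1\psi)$ and $F=\tilde u+i\psi$. Then
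$$2|\bar\partial F|=|(I-A)\nabla\tilde u+k|,\qquad2|\partial F|=|(I+A)\nabla\tilde u-k|.$$
Thus $|\bar\partial F|\le\kappa|\partial F|+|k|$ with $\kappa<1$. We may therefore write $\bar\partial F=b\,\partial F+g$, with $|b|\le\kappa$ and $|g|\le|k|$.

Extend $b$ by zero, take the corresponding $\chi$, and put $H=F\circ\chi^{-1}$. The chain rule gives
$$g=(1-|b|^2)\,(\bar\partial H\circ\chi)\,\overline{\partial\chi}. \tag{3.2}$$

For integers $j\le0$, let $\Delta_j$ be the disc of radius $2^j$ about the origin, $U_j=\chi^{-1}(\Delta_j)$ and $R_j=\sup_{U_j}|x|$. Multiply $\chi$ by a constant so that $R_0=r_0$. By quasisymmetry,
$$B_{cR_j}\subset U_j\subset B_{R_j},\qquad R_{j+1}\le CR_j,\qquad R_{j+n}\ge2R_j$$
for a fixed integer $n$. Put $\Phi_j=\Phi(R_j)$ and $W_j=\|\partial H\|_{L^2(\Delta_j)}+\Phi_j$. By (3.2),
$$\|\bar\partial H\|_{L^2(\Delta_j)}\le C\Phi_j,\qquad cW_j\le\|\nabla\tilde u\|_{L^2(U_j)}+\Phi_j\le CW_j. \tag{3.3}$$

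For $j\le-2$, the function $G=\partial H-\mathcal S(1_{\Delta_{j+2}}\bar\partial H)$ is holomorphic in $\Delta_{j+2}$, and
$$\big|W_i-\|G\|_{L^2(\Delta_i)}\big|\le C_0\Phi_j\qquad(i=j,j+1,j+2).$$
The Cauchy–Schwarz inequality, applied to the Taylor coefficients of $G$, gives
$$\|G\|_{L^2(\Delta_{j+1})}^2\le\|G\|_{L^2(\Delta_j)}\|G\|_{L^2(\Delta_{j+2})}.$$
Set $\epsilon_j=\Phi_j/W_j\le1$ and $\lambda_j=W_{j+1}/W_j$. Since $W_j$ is nondecreasing, we obtain $W_{j+1}\le(1+2C_0\epsilon_j)\sqrt{W_jW_{j+2}}$, and hence
$$\lambda_{j+1}\ge e^{-4C_0\epsilon_j}\lambda_j. \tag{3.4}$$

By (3.1) and (3.3), there is a constant $C_*$ with $\lambda_{-1}\le C_*$ and $\Phi_{j+1}\le\frac12C_*\Phi_j$ for all $j\le-1$. Suppose that $\lambda_i>e^{8C_0}C_*$ for some $i$. Induction using (3.4) gives $\epsilon_j\le2^{i-j}$ and $\lambda_j>C_*$ for $i\le j\le-1$. This is a contradiction at $j=-1$.

Thus $W_{j+1}\le CW_j$ for all $j\le-1$. Returning to Euclidean balls and undoing the reflection, we find for $r\le cr_0$ that
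$$\|\nabla u\|_{L^2(B_{2r})}\le C\big(\|\nabla u\|_{L^2(B_r)}+\Phi(r)\big)\le C\|\nabla u\|_{L^2(B_r)}.$$
For larger $r$ the same inequality follows directly from (3.1). ∎

## 4 Initialization from a feasible point

We first isolate the properties of a feasible point that will be used, so that the argument also applies to the discrete problem of §6.

Fix $\phi\in C_c^\infty(T_0)$ with $\phi\ge0$, $\int\phi=1$ and $\phi>0$ on $[\frac14,\frac34]^d$. Let $\phi_T$ be its rescaling to $T$ with integral one. For dyadic cubes $T\subset\Omega$ put
$$\langle g\rangle_T=\int g\phi_T,\qquad\Lambda_T(q)=\int z\,(f\phi_T-q\cdot\nabla\phi_T).$$
For dyadic cubes meeting $\Omega$ put
$$\omega_T^2=\frac{P(2T)}{|T|},\qquad e_T^2=\frac{E(2T)}{\ell_T^2|T|}.$$
These numbers measure the size of the field and of the noise in its difference quotients at scale $\ell_T$.

**Definition 4.1** A *certificate* with constant $M\ge1$ and resolution $h>0$ is a quadruple $(u,q,P,E)\in H_0^1\times(L^2)^d\times L^1\times L^1$ such that $-\operatorname{div}q=f$, (2.5) holds, and
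$$|\nabla u|^2+|q|^2\le MP,\qquad(u-z)^2\le E,\qquad h^2P\le E\quad\text{a.e.}, \tag{4.1}$$
$$\ell_T^2\|f\|_T^2\le M\omega_T^2, \tag{4.2}$$
$$\max\big\{N(\langle\nabla u\rangle_T,\langle q\rangle_T)^2,\ M^{-1}\omega_T^2\big\}\le\Lambda_T(q)+Me_T\omega_T. \tag{4.3}$$
Here $T$ ranges over the dyadic cubes with $\ell_T\ge h$ that meet $\Omega$ in (4.2), and over those contained in $\Omega$ in (4.3).

**Proposition 4.1** *Let $f$ satisfy (F). If $(u,q,P,S,E)$ is feasible for $(\mathcal R)$, then $(u,q,P,E+h^2P)$ is a certificate for every $h>0$, with $M=M(\Omega,\nu,\mu,L,D)$.*

**Proof :** Condition (4.1) holds because $N$ is a norm, and (4.2) follows from (2.2). Jensen's inequality and doubling give
$$N(\langle\nabla u\rangle_T,\langle q\rangle_T)^2\le\langle P\rangle_T,\qquad c\,\omega_T^2\le\langle P\rangle_T.$$
Finally, (2.3), (2.4) and (4.2) give
$$\langle P\rangle_T-\Lambda_T(q)=\int(u-z)f\phi_T-\int(S-zq)\cdot\nabla\phi_T\le Ce_T\omega_T.\qquad∎$$

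Until the end of §5 we work with a fixed certificate; condition (F) is not needed for this. Constants $c,C$ depend only on $\Omega,\nu,\mu,\nu',\mu',D,M$, and further dependence is shown by subscripts. Fix $\nu'<\nu''<\nu$ and $\mu<\mu''<\mu'$. A small number $\sigma$ will be chosen last. In this section we assume
$$P(\Omega)>0,\qquad E(\Omega)\le\sigma^2P(\Omega). \tag{4.4}$$

By doubling, $\omega_T>0$ for every cube meeting $\Omega$. These numbers are comparable for a cube and its parent, and for touching cubes of comparable size. Moreover $\int l(f\phi_T-q\cdot\nabla\phi_T)=\nabla l\cdot\langle q\rangle_T$ for affine $l$. Hence, if $T\subset\Omega$ and $\ell_T\ge h$,
$$|\Lambda_T(q)-\nabla l\cdot\langle q\rangle_T|\le C\omega_T\big(e_T+\ell_T^{-1}\|u-l\|_T\big). \tag{4.5}$$

We shall use Bogovskiĭ's theorem [10, §III.3]: if $v\in L^2(T)$ has mean zero on a cube $T$, then $v=\operatorname{div}g$ for some $g\in H_0^1(T)^d$ with $\|\nabla g\|_T\le C\|v\|_T$.

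The first step selects the smallest scales at which the field still dominates the noise.

**Lemma 4.1** *There is a finite family $\mathcal K$ of disjoint dyadic cubes, each meeting $\Omega$, which covers $\Omega$ up to a null set and has the following properties.*

*i) If $K,K'\in\mathcal K$ and $2K$ meets $K'$, then $K$ and $K'$ touch and $\frac12\le\ell_K/\ell_{K'}\le2$. In particular the sets $2K\cap\Omega$ have bounded overlap.*

*ii) For $K\in\mathcal K$ one has $e_K\le C\sigma\omega_K$ and $\ell_K\ge h/(2\sigma)$.*

*iii) $\sum_{K\in\mathcal K}\ell_K^2\omega_K^2|K|\le C\sigma^{-2}E(\Omega)$.*

**Proof :** Call $T$ *noisy* if $\ell_T<h/\sigma$, or if $T$ meets $\Omega$ and $e_T>\sigma\omega_T$. Since $E\ge h^2P$, every noisy cube meeting $\Omega$ satisfies $e_T>\sigma\omega_T$. By (4.4), $T_0$ is not noisy.

Build a tree from $T_0$, one generation at a time. Split a cube if it is not noisy and all dyadic cubes of its size that touch it belong to the tree. The tree is finite. Let $\mathcal K$ consist of the leaves that meet $\Omega$.

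All neighbors of the parent of a leaf belong to the tree. Touching leaves therefore have sides in ratio at most two, which gives i). The parent of a leaf is not noisy, which gives ii).

A leaf that is not noisy touches a leaf of twice its size. Following such a chain from $K\in\mathcal K$, we reach a noisy leaf $K^*$ with $K\subset3K^*$. Either $K^*=K$ or $\ell_{K^*}>\ell_K\ge h/\sigma$, so $K^*$ meets $\Omega$. The sum of $\ell_K^2P(2K)$ over the cubes assigned to $K^*$ is at most
$$C\ell_{K^*}^2P(4K^*)\le C\ell_{K^*}^2P(2K^*)\le C\sigma^{-2}E(2K^*).$$
Summation over $K^*$ proves iii). ∎

The next lemma says that the power neither concentrates on thin layers nor degenerates on large sets. Its second part adapts the usual stopping time argument for $A_\infty$ weights [9]. Generations are counted from $K$.

**Lemma 4.2** *Let $K$ be a dyadic cube meeting $\Omega$.*

*i) Let $\Gamma=\partial\Omega$, or let $K\subset\Omega$ and $\Gamma=\partial K$. For $0<s<\frac12$,*
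$$P\big(\{x\in K:\operatorname{dist}(x,\Gamma)<s\ell_K\}\big)\le C|\log s|^{-1}P(2K).$$

*ii) There is $\alpha_0>0$, and for each $\gamma>0$ there are $\tau_0>0$ and $j_0$, with the following property. Let $j\ge j_0$. Suppose that $\ell_T\ge h$ and $e_T\le\alpha_0\omega_T$ for all dyadic $T\subset K\cap\Omega$ of generation at most $j$. Then the cubes $T\subset K\cap\Omega$ of generation $j$ with $\omega_T\ge\tau_0\omega_K$ cover $K\cap\Omega$ except for a set of measure at most $\gamma|K|/2$.*

**Proof :** i) Let $s\le s'\le\frac12$. Cover the part of the layer lying in $\Omega$ by balls of radius $s'\ell_K$, centered in it and with bounded overlap. Each contains a ball in $\Omega$ of comparable radius whose points are at distance between $cs'\ell_K$ and $2s'\ell_K$ from $\Gamma$. By doubling, the mass of the layer is at most
$$C\,P\big(\{x\in2K:cs'\ell_K<\operatorname{dist}(x,\Gamma)<2s'\ell_K\}\big).$$
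At least $c|\log s|$ choices of $s'$ give disjoint sets, and i) follows.

ii) Let $p'=2d/(d+1)<2$. Use (4.3), (4.5) with $l$ constant, and the Sobolev–Poincaré inequality. For $\alpha_0$ small, every cube under consideration satisfies
$$\omega_T\le C\|\nabla u\|_{p',T}.$$
Given such a $T$ and $0<\lambda<1$, let $U$ be the union of its maximal subcubes $T'$ of generation at most $j$ with $\omega_{T'}<\lambda\omega_T$. Hölder's inequality on each $T'$ and on $T\setminus U$ gives
$$c\le C\lambda^{p'}+C\big(|T\setminus U|/|T|\big)^{1-p'/2}.$$
For a fixed small $\lambda$, therefore, $|U|\le(1-c)|T|$. By maximality, $\omega_{T'}\ge\lambda_1\omega_T$ for a fixed $\lambda_1\in(0,\lambda]$.

Repeat the selection inside each $T'$. After $n$ steps we see that the cubes of generation $j$ on which $\omega<\lambda_1^n\omega_T$ fill at most $(1-c)^n|T|$.

Choose $j_0$ so that the cubes of generation $j_0$ meeting $\partial\Omega$ fill at most $\gamma|K|/4$. The cubes of that generation contained in $\Omega$ have $\omega_T\ge c_\gamma\omega_K$. Apply the preceding estimate to each of them, with $(1-c)^n\le\gamma/4$. ∎

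We can now construct the initial triple. It is essential that $\tau$ below does not depend on $\epsilon$.

**Proposition 4.2** *For every $\gamma>0$ there is $\tau>0$ such that, for every $\epsilon>0$, the following holds when $\sigma$ is small enough. There are $u_0\in H_0^1(\Omega)$, $q_0\in L^2(\Omega)^d$ with $-\operatorname{div}q_0=f$, and a piecewise constant field $a_0$ of $(\nu'',\mu'')$-laminates such that, for all $K\in\mathcal K$,*
$$\|q_0-a_0\nabla u_0\|_K\le\epsilon\,\omega_K, \tag{4.6}$$
$$\big|\{x\in K\cap\Omega:|\nabla u_0|<2\tau\omega_K\}\big|\le\gamma|K|. \tag{4.7}$$
*Moreover,*
$$\|u_0-u\|^2+\|q_0-q\|_{H^{-1}}^2\le C\sum_K\ell_K^2\omega_K^2|K|. \tag{4.8}$$

**Proof :** We use a fixed small constant $\alpha\le\alpha_0$, a layer width $s$ and a large integer $m$. Once $m$ is chosen, Lemma 4.1 ii) allows us to take $\sigma$ so small that
$$\ell_T\ge h,\qquad e_T\le\alpha\omega_T$$
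for all $K\in\mathcal K$ and all dyadic $T\subset K\cap\Omega$ of generation at most $m^2$.

*Choice of a scale.* Fix $K\in\mathcal K$ and put $X=(\nabla u,q)$. Let $\Pi_i$ denote averaging over the subcubes of generation $i$. By orthogonality, some $j\in\{m,2m,\dots,m^2\}$ satisfies
$$\|\Pi_{j+m}X-\Pi_jX\|_K^2\le M\omega_K^2/m.$$
For $T\subset K\cap\Omega$ of generation $j$, let $X_T=(\xi_T,\zeta_T)$ be the mean of $X$ on $T$, and put
$$\beta_T=\|\Pi_{j+m}X-X_T\|_T+2^{-m}\omega_T+\ell_T\|f\|_T.$$
Using (4.2) on $K$ and $j\ge m$, we find
$$\sum_T\beta_T^2|T|\le Cm^{-1}\omega_K^2|K|. \tag{4.9}$$

For $g\in H^1(T)$ we have
$$\int_T(X-X_T)g=\int_T(\Pi_{j+m}X-X_T)g+\int_TX(g-\Pi_{j+m}g).$$
Poincaré's inequality gives
$$\Big|\frac1{|T|}\int_T(X-X_T)g\Big|\le C\beta_T\big(\|g\|_T+\ell_T\|\nabla g\|_T\big). \tag{4.10}$$
Let $l_T$ be the affine function with gradient $\xi_T$ and the same mean as $u$ on $T$. Apply (4.10) to $|T|\phi_T$ and to the Bogovskiĭ field of $u-l_T$. This yields
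$$|\langle X\rangle_T-X_T|+\ell_T^{-1}\|u-l_T\|_T\le C\beta_T, \tag{4.11}$$
a simple form of the multiscale Poincaré inequality of [4].

*The coefficient.* From (4.3), (4.5) and (4.11),
$$\max\{N(X_T)^2,M^{-1}\omega_T^2\}\le\xi_T\cdot\zeta_T+C(\beta_T+e_T)\omega_T.$$
Suppose that $\beta_T\le\alpha\omega_T$. For $\alpha$ small it follows that
$$\xi_T\cdot\zeta_T\ge\frac{\omega_T^2}{2M},\qquad N(X_T)^2\le(1+C\alpha)\,\xi_T\cdot\zeta_T.$$
By Lemma 2.1 iii) and ii), again for $\alpha$ small, we have $\zeta_T=A_T\xi_T$ for a $(\nu'',\mu'')$-laminate $A_T$. This fixes $\alpha$. If $\beta_T>\alpha\omega_T$, take $A_T=\nu''I$. Since $|X_T|\le C\omega_T$, in both cases
$$|\zeta_T-A_T\xi_T|\le C\beta_T,\qquad|\xi_T|\ge c_1\omega_T-C\beta_T. \tag{4.12}$$
Set $a_0=A_T$ on $T$.

*The state and the flux.* Take $\eta\in C_c^\infty(T)$ with $0\le\eta\le1$, equal to one at distance at least $s\ell_T$ from $\partial T$, and with $|\nabla^i\eta|\le C_s\ell_T^{-i}$ for $i=1,2$. Let $\psi\in H^1(T)$ have mean zero and solve
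$$\int_T\nabla\psi\cdot\nabla v=\int_T\eta(q-\zeta_T)\cdot\nabla v\qquad\text{for all }v\in H^1(T).$$
The right-hand side equals $\int_Tf\eta v-\int_Tv\nabla\eta\cdot(q-\zeta_T)$. Taking $v=\psi$ and using (4.10), we get $\|\nabla\psi\|_T\le C_s\beta_T$. On $T$ define
$$u_0=u-\eta(u-l_T),\qquad q_0=q-\eta(q-\zeta_T)+\nabla\psi,\qquad X_0=(\nabla u_0,q_0).$$
Then $u_0-u\in H_0^1(T)$, and $1_T(q_0-q)$ is divergence free in $\mathbb R^d$. Lemma 4.2 i) and (4.11) give
$$\|X_0-X_T\|_T\le C|\log s|^{-1/2}\omega_T+C_s\beta_T. \tag{4.13}$$
On the cubes of generation $j$ that meet $\partial\Omega$, put $(a_0,u_0,q_0)=(\nu''I,u,q)$. By Lemma 4.2 i), the integral of $|X|^2$ over their union is at most $Cm^{-1}\omega_K^2|K|$.

*Conclusion.* The number $\epsilon'=|\log s|^{-1/2}+C_sm^{-1/2}$ is made arbitrarily small by choosing first $s$ and then $m\ge j_0$. By (4.9), (4.12) and (4.13), the left-hand side of (4.6) is at most $C\epsilon'\omega_K$.

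Outside the exceptional set of Lemma 4.2 ii), the same estimates give
$$|\nabla u_0|\ge c_1\tau_0\omega_K-y,\qquad\text{with }\|y\|_K\le C\epsilon'\omega_K.$$
With $\tau=c_1\tau_0/4$, Chebyshev's inequality proves (4.7) for $\epsilon'$ small.

Finally $\|X_0-X\|_K\le C\omega_K$, the function $u_0-u$ belongs to $H_0^1(K)$, and $q_0-q$ has mean zero on $K$. Poincaré's inequality on each $K$ gives (4.8). ∎

## 5 A splitting algorithm for the recovery of the coefficient

The residual in (4.6) is a small fixed fraction of the field, and it does not tend to zero with the noise. We remove it by updating $(u,q)$ and $a$ alternately, as in [8]. Here the state updates are local, so that they move $u$ only by $O(\ell_K\omega_K)$. They also improve the integrability of the residual, which can then be absorbed in the coefficient except on a small set.

For $K\in\mathcal K$ take $\eta_K\in C_c^\infty(\frac32K)$ with $0\le\eta_K\le1$, $\eta_K=1$ on $K$ and $|\nabla\eta_K|\le C/\ell_K$. By Lemma 2.1 ii) and iii), we can fix $0<t\le\nu''/2$ such that, for every $(\nu'',\mu'')$-laminate $A$,
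$$|\zeta-A\xi|\le t|\xi|\quad\Longrightarrow\quad N_{\nu',\mu'}(\xi,\zeta)^2\le\xi\cdot\zeta. \tag{5.1}$$

**Algorithm 5.1**

(i) Take $(a_0,u_0,q_0)$ from Proposition 4.2 and set $n=0$.

(ii) Put $r_n=q_n-a_n\nabla u_n$. For each $K\in\mathcal K$, find $w_K\in H_0^1(2K\cap\Omega)$ and a Bogovskiĭ field $g_K\in H_0^1(2K)^d$ with
$$\operatorname{div}(a_n\nabla w_K-1_Kr_n)=0,\qquad\operatorname{div}g_K=\nabla\eta_K\cdot a_n\nabla w_K\qquad\text{in }2K\cap\Omega.$$

(iii) In $\Omega$, set
$$u_{n+1}=u_n+\sum_K\eta_Kw_K,\qquad q_{n+1}=q_n+\sum_Ks_K,\qquad s_K=\eta_K(a_n\nabla w_K-1_Kr_n)-g_K.$$

(iv) Put $\tilde r_n=q_{n+1}-a_n\nabla u_{n+1}$. Where $0<|\tilde r_n|\le2^{-n-1}t|\nabla u_{n+1}|$, set
$$a_{n+1}=a_n+\frac{\tilde r_n\otimes\nabla u_{n+1}}{|\nabla u_{n+1}|^2}.$$
Elsewhere set $a_{n+1}=a_n$.

(v) Increase $n$ by one and return to (ii).

The second equation in (ii) is solvable with uniform bounds. If $\frac32K\subset\Omega$, its right-hand side has mean zero, as one sees by testing the first equation with $\eta_K$. Otherwise $|2K\setminus\Omega|\ge c|K|$, and we extend the right-hand side to $2K\setminus\Omega$ by the constant that makes its mean zero.

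The matrices $a_n$ need not be symmetric. They remain uniformly elliptic, because $|a_n-a_0|\le t$.

**Theorem 5.1** *Let $(u,q,P,E)$ be a certificate. There is a measurable field $\hat A$ of $(\nu',\mu')$-laminates with*
$$\|u(\hat A)-u\|+\|q(\hat A)-q\|_{H^{-1}}\le CE(\Omega)^{1/2}. \tag{5.2}$$
*The constant, and the parameters $\gamma,\epsilon,\sigma$, depend only on $\Omega,\nu,\mu,\nu',\mu',D,M$. If (4.4) holds, the iterates $(u_n,q_n)$ converge geometrically in $H_0^1\times L^2$ to $(u(\hat A),q(\hat A))$. Otherwise one may take $\hat A=\nu'I$.*

**Proof :** Assume first (4.4). Put $p=2d/(d-1)$ and $[g]=\max_K\|g\|_K/\omega_K$. Each $s_K$ is divergence free in $\Omega$, so $-\operatorname{div}q_n=f$ for all $n$. Since $\sum_K\eta_K1_K=1$ almost everywhere in $\Omega$,
$$\tilde r_n=-\sum_K\big(g_K+w_K\,a_n\nabla\eta_K\big). \tag{5.3}$$
No derivative of $w_K$ or $g_K$ appears here.

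The energy estimate and Bogovskiĭ's theorem give
$$\|\nabla w_K\|_{2K}+\ell_K\|\nabla g_K\|_{2K}\le C[r_n]\omega_K. \tag{5.4}$$
Use the Sobolev inequality, Lemma 4.1 i) and the comparability of $\omega$ on touching cubes. For a constant $C_1$ independent of $\gamma,\epsilon,\sigma$, we obtain
$$[\nabla(u_{n+1}-u_n)]\le C_1[r_n],\qquad\|\tilde r_n\|_{p,K}\le C_1[r_n]\omega_K. \tag{5.5}$$

Choose $\gamma$ with $C_1(2\gamma)^{1/(2d)}\le\frac12$, and take $\tau$ from Proposition 4.2. Next choose $\epsilon\le1$ with
$$\Big(\frac{2C_1\epsilon}{\tau}\Big)^2+\Big(\frac{2C_1\epsilon}{t\tau}\Big)^2\le\gamma,$$
and finally choose $\sigma$ as in that proposition. We claim that
$$[r_n]\le2^{-n}\epsilon. \tag{5.6}$$

For $n=0$ this is (4.6). Assume it up to $n$. By step (iv), $r_{n+1}=\tilde r_n1_Z$, where
$$Z=\{x\in\Omega:|\tilde r_n|>2^{-n-1}t|\nabla u_{n+1}|\}.$$
At each point of $Z\cap K$, at least one of the following holds:
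$$|\nabla u_0|<2\tau\omega_K,\qquad|\nabla(u_{n+1}-u_0)|>\tau\omega_K,\qquad|\tilde r_n|>2^{-n-1}t\tau\omega_K.$$
By (4.7), (5.5) and Chebyshev's inequality, $|Z\cap K|\le2\gamma|K|$. Since $\frac12-\frac1p=\frac1{2d}$, Hölder's inequality gives
$$[r_{n+1}]\le C_1(2\gamma)^{1/(2d)}[r_n]\le\tfrac12[r_n].$$
This proves (5.6).

It follows that $(u_n,q_n)$ converges geometrically to a pair $(\hat u,\hat q)$ with
$$-\operatorname{div}\hat q=f,\qquad|\hat q-a_0\nabla\hat u|\le t|\nabla\hat u|\quad\text{a.e.}$$
By (5.1) and Lemma 2.1 ii), $\hat q=\hat A\nabla\hat u$ for a measurable field $\hat A$ of $(\nu',\mu')$-laminates.

It remains to estimate the displacement. By (5.4),
$$\|w_K\|_{2K}\le C[r_n]\ell_K\omega_K.$$
For $v\in H_0^1(\Omega)^d$ we also have
$$\Big|\int s_K\cdot v\Big|\le C[r_n]\,\ell_K\omega_K|K|^{1/2}\|\nabla v\|_{L^2(2K)}.$$
Indeed, if $\frac32K\subset\Omega$, then $s_K$ is compactly supported and divergence free in $\mathbb R^d$, so it has mean zero. Otherwise $v$ vanishes on a fixed fraction of $2K$. Poincaré's inequality applies in both cases.

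Sum over $K$, using bounded overlap, and then over $n$. Together with (4.8) and Lemma 4.1 iii), this gives
$$\|\hat u-u\|^2+\|\hat q-q\|_{H^{-1}}^2\le C\sum_K\ell_K^2\omega_K^2|K|\le C\sigma^{-2}E(\Omega).$$

If (4.4) fails, then $\|\nabla u\|^2+\|q\|^2\le M\sigma^{-2}E(\Omega)$. Since $\|\nabla u(\nu')\|\le\|q\|/\nu'$, estimate (5.2) holds with $\hat A=\nu'I$. ∎

**Proof of Theorem 2.1 ii) :** Choose $h>0$ with $h^2P(\Omega)\le\delta^2$. Proposition 4.1 and Theorem 5.1 give a field $\hat A$ whose state and flux are within $C\delta$ of $(u,q)$ in $L^2\times H^{-1}$. Also $\|u-z\|\le\delta$. The convergence in (H) is strong in $L^2\times H^{-1}$, so some scalar coefficient with values in $\{\nu',\mu'\}$ satisfies the required estimate. ∎

## 6 Mixed finite element implementation

We now reduce the convex problem to finite dimensions. Let $\Omega=T_0$, and let $\mathcal T_h$ be the grid of dyadic cubes of side $h$. We use three spaces:

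- $X_h\subset H_0^1(\Omega)$, the continuous piecewise multilinear functions;
- $Y_h$, the lowest-order Raviart–Thomas space;
- $Z_h$, the piecewise constants, with $L^2$ projection $\Pi_h$.

In this section states and sources are extended by odd reflection across the faces of $T_0$, and fluxes are reflected like gradients. Let $\varrho$ be the normalized indicator function of $[-h/2,h/2]^d$, and put
$$z_h=\Pi_hz,\qquad f_h=\Pi_h(\varrho*f).$$
The discrete problem is
$$\text{minimize }\int_\Omega E\quad\text{over }(u,q,P,E)\in X_h\times Y_h\times Z_h\times Z_h. \tag{$\mathcal R_h$}$$
Its constraints are $-\operatorname{div}q=f_h$, conditions (4.1)–(4.3) with $(f_h,z_h)$ in place of $(f,z)$, and
$$P(T)\le MP(T')\quad\text{for touching dyadic cubes with }\ell_T=\ell_{T'}\ge h. \tag{6.1}$$

By convexity, (4.1) need only be imposed at the vertices of each cell. The product $e_T\omega_T$ is a geometric mean of linear functions of $E$ and $P$. Thus $(\mathcal R_h)$ is a second-order cone program with $O(h^{-d})$ unknowns and constraints. Let $\rho_h^2$ be its infimum.

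**Theorem 6.1** *Let $\Omega=T_0$, let $f$ satisfy (F), and let $0<\nu'<\nu<\mu<\mu'$. There is $M=M(d,\nu,\mu,L,D)$ such that, for all $z\in L^2(\Omega)$ and all dyadic $h$,*
$$c\inf_{a\in\mathcal C(\nu',\mu')}\|u(a)-z\|\ \le\ \rho_h+\|z-z_h\|+h\|f\|\ \le\ C\Big(\inf_{a\in\mathcal C_D}\|u(a)-z\|+h\|f\|\Big). \tag{6.2}$$
*Every feasible point yields $\hat a\in\mathcal C(\nu',\mu')$ with*
$$\|u(\hat a)-z\|\le C\big(E(\Omega)^{1/2}+\|z-z_h\|+h\|f\|\big). \tag{6.3}$$
*The constants are independent of $z$ and $h$. If $d=2$ and $D=D_0$, the last infimum in (6.2) is over all of $\mathcal C(\nu,\mu)$.*

**Proof :** For a flux $q$ with $-\operatorname{div}q=f$, let $q_h$ be the Raviart–Thomas interpolant of $\varrho*q$. Then $-\operatorname{div}q_h=f_h$.

The adjoints of the map $f\mapsto f_h$ and of each component of $q\mapsto q_h$ are averaging operators. Their kernels are nonnegative, have integral one, are bounded by $Ch^{-d}$, and are supported within distance $Ch$ of the diagonal. Poincaré's inequality therefore gives $\|f-f_h\|_{H^{-1}}\le Ch\|f\|$. For dyadic $T$ with $\ell_T\ge h$ and $v\in H_0^1(T)$, it also gives
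$$\Big|\frac1{|T|}\int_T(q-q_h)v\Big|\le Ch\|q\|_{3T}\|\nabla v\|_T,\qquad\Big|\frac1{|T|}\int_T(f-f_h)v\Big|\le Ch\|f\|_{3T}\|\nabla v\|_T. \tag{6.4}$$

For piecewise constant $P$, condition (6.1) implies (2.5) with a constant depending on $M$ and $d$. A feasible point is therefore a certificate for $(f_h,z_h)$. Apply Theorem 5.1 and (H). Changing the source from $f_h$ to $f$ changes the state by at most $Ch\|f\|$. This proves (6.3) and the first inequality in (6.2).

For the second inequality, let $a\in\mathcal C_D$, $u=u(a)$, $q=q(a)$ and $P=a|\nabla u|^2$. Let $u_h$ be the nodal interpolant of $\varrho*u$, which vanishes on the boundary by oddness. Set
$$P_h=\Pi_hP,\qquad E_h=C_2\big(\Pi_h(u-z)^2+h^2P_h\big).$$
On each cell, Poincaré's inequality and doubling give
$$|\nabla u_h|+|q_h|+h^{-1}|u_h-\Pi_hu|\le CP_h^{1/2}.$$
Thus (4.1), (4.2) and (6.1) hold for suitable $C_2$ and $M$; for (4.2) we use (2.2).

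To verify (4.3), form $\omega_T$ and $e_T$ from $(P_h,E_h)$. Then $(h/\ell_T)\omega_T\le e_T$. The estimate $\|u_h-u\|_T\le Ch\omega_T$ and (6.4) give
$$|\langle\nabla u_h-\nabla u\rangle_T|+|\langle q_h-q\rangle_T|\le Ce_T. \tag{6.5}$$

Let $u_T$ be the mean of $u$ on $T$. The function $f_h\phi_T-q_h\cdot\nabla\phi_T$ has integral zero, and $\|z_h-u\|_T\le C\ell_Te_T$. In $\Lambda_T(q_h)$ we may therefore replace $z_h$ by $u-u_T$, with error at most $Ce_T\omega_T$.

We may then replace $(f_h,q_h)$ by $(f,q)$ with an error of the same size. This follows from (6.4), applied to $(u-u_T)\phi_T$ and $(u-u_T)\nabla\phi_T$, and from (2.2). The resulting integral is $\langle q\cdot\nabla u\rangle_T=\langle P\rangle_T$. Hence
$$|\Lambda_T(q_h)-\langle P\rangle_T|\le Ce_T\omega_T.$$
Since $\langle P\rangle_T$ dominates both $N(\langle\nabla u\rangle_T,\langle q\rangle_T)^2$ and $c\,\omega_T^2$, this estimate and (6.5) give (4.3) for $M$ large.

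Thus $(u_h,q_h,P_h,E_h)$ is feasible, and its cost is at most $C(\|u-z\|^2+h^2\|f\|^2)$. Finally $\|z-z_h\|\le\|u-z\|+Ch\|f\|$, which completes the proof. ∎

To conclude, for a nondegenerate source on the unit square, one cone program with $O(h^{-2})$ unknowns determines the global least squares misfit over all bounded measurable coefficients, up to constants, an additive $O(h)$ term and the prescribed enlargement of the bounds. The constants obtained here are large and grow as that enlargement shrinks. We have not discretized Algorithm 5.1 or tested the method numerically. We do not know whether the enlargement can be removed, or whether the doubling hypothesis can be dropped when $d\ge3$.
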